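# Off-Policy Deterministic Policy Gradients Can Cycle on the Linear Quadratic Regulator, Even with an Exact Critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the actor update used by DDPG and its descendants has no global convergence guarantee on the linear quadratic regulator. This holds although the critic is exact, the replay data cover every direction, the policy class is closed under policy improvement, and the optimal policy is the only critical point. The update converges on all problems, from all stabilizing initial policies, if and only if the replay covariance is a multiple of the identity. Under any other covariance it can destabilize the system in finite time. As the covariance approaches isotropy, we determine within a factor of two the initial cost at which this becomes possible. For every covariance with at least four distinct eigenvalues, we construct a single-input problem with an attracting limit cycle. The policies on the cycle, and their time average, can be worse than optimal by any prescribed factor. Both failures survive perturbations of the problem and can be made to capture any given bounded set of initial policies.

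## 1 Introduction

Many reinforcement learning algorithms for continuous control train their actor on stored states. They differentiate a critic with respect to the action and average the result over a replay distribution, without correcting for the states that the current policy would visit. This update goes back to Degris et al. (2012) and Silver et al. (2014). It is the actor step of DDPG (Lillicrap et al., 2016), TD3 (Fujimoto et al., 2018) and soft actor-critic (Haarnoja et al., 2018).

The update is understood at two extremes. For tabular policies it improves every state separately and converges under suitable coverage (Laroche and Tachet des Combes, 2021). When states with different greedy actions are forced to share an action, it can stop at a poor policy (Imani et al., 2018; Liu et al., 2019). Other reported failures involve a learned critic (Parisi et al., 2019; Matheron et al., 2019).

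Between these extremes lie policy classes that share parameters across states but are closed under policy improvement. Closure is the main structural condition behind the global optimality of on-policy gradients (Bhandari and Russo, 2024). The standard example is the linear quadratic regulator (LQR), on which policy iteration, policy gradient and natural policy gradient all converge globally (Hewer, 1971; Fazel et al., 2018). Does the off-policy update also converge on the LQR, given an exact critic and full coverage? To our knowledge, this question has not been answered in either direction.

Our question is motivated by Mazumdar et al. (2019). They showed that gradient-play in general-sum linear quadratic games can fail even though all its critical points are Nash equilibria. They also observed numerically that it approaches cycles whose averages are not equilibria. The off-policy update is itself gradient-play in a general-sum game, played between the policy that acts now and the policy that acts afterwards. We exhibit a similar phenomenon in the single-agent problem.

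**Contributions.** Let $\Sigma$ be the second moment matrix of the replay states, and let $\kappa$ be its condition number.

1. The update converges for every LQR problem and every stabilizing initialization exactly when $\kappa=1$.
2. As $\kappa\downarrow1$, it converges whenever the normalized initial cost is below $(16+o(1))/(\kappa-1)^2$. It can lose stability from a normalized cost of $(4e^2+o(1))/(\kappa-1)^2$.
3. If $\Sigma$ has four distinct eigenvalues, however close together, the update can have an attracting limit cycle of arbitrarily poor policies. The cycle also traps the discrete and sampled algorithms.

The counterexamples of Mazumdar et al. (2019) rest on an equilibrium that is a saddle point. Here the optimum is always locally attracting, so we need a global construction. We find LQR problems on which the update is exactly a linear system with one quadratic feedback term, and we build an oscillator inside that system. That policy updates with a mismatched state distribution need not be gradients is known (Nota and Thomas, 2020), but this alone does not decide convergence, as the tabular case shows.

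**Organization.** Section 2 defines the update. Section 3 describes its critical points and proves the positive result. Section 4 gives sufficient conditions for failure, and Section 5 constructs problems that meet them. Section 6 discusses the scope of the results.

## 2 Preliminaries

Consider the system $x_{t+1}=Ax_t+Bu_t$, with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^d$, and the cost $\sum_{t\ge0}(x_t^TQx_t+u_t^TRu_t)$.

**Assumption 1.** $Q\succ0$, $R\succ0$, and $(A,B)$ is stabilizable.

A gain $K\in\mathbb R^{d\times n}$ defines the policy $u=-Kx$ and the closed loop $A_K=A-BK$. Let $\mathcal S$ be the set of stabilizing gains, those with spectral radius $\rho(A_K)<1$. For $K\in\mathcal S$, define $P_K$ and $S_K$ by

$$P_K=Q+K^TRK+A_K^TP_KA_K,\qquad S_K=I+A_KS_KA_K^T,$$

and put

$$E_K=RK-B^TP_KA_K,\qquad G_K=R+B^TP_KB.$$

We measure a policy by $J(K)=\operatorname{tr}P_K$, its expected cost from an initial state with second moment $I$. The true gradient is $\nabla J(K)=2E_KS_K$. We write $K_*$ for the optimal gain and abbreviate $A_*=A_{K_*}$, $G_*=G_{K_*}$ and $J_*=J(K_*)$.

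The exact critic of $K$ is

$$q_K(x,u)=x^TQx+u^TRu+(Ax+Bu)^TP_K(Ax+Bu).$$

**Assumption 2.** The replay distribution $\mathcal D$ is fixed and has finite fourth moments. Its second moment $\Sigma=\mathbb E_{\mathcal D}[xx^T]$, which we call the replay covariance, is positive definite.

Let $f(K,K')=\mathbb E_{x\sim\mathcal D}[q_{K'}(x,-Kx)]$. The off-policy deterministic policy gradient differentiates only the first argument:

$$\omega(K)=D_1f(K,K)=2E_K\Sigma .$$

We study its flow, its iteration and its sampled version:

$$\dot K=-\omega(K), \tag{1}$$

$$K_{k+1}=K_k-\eta\,\omega(K_k), \tag{2}$$

$$K_{k+1}=K_k-2\eta_kE_{K_k}x_kx_k^T,\qquad x_k\sim\mathcal D\text{ independently}. \tag{3}$$

Equation (1) is gradient-play, started on the diagonal, in the symmetric two-player game with costs $f(K,K')$ and $f(K',K)$. Each cost is a strictly convex quadratic in the player's own gain. The zeros of $\omega$ are therefore exactly the symmetric Nash equilibria.

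A discounted problem reduces to ours on multiplying $A$ and $B$ by the square root of the discount factor. In a discounted problem, additive zero-mean noise, Gaussian exploration with fixed covariance, and an entropy bonus change the critic only by a constant. Thus $\omega$ is also the expected update of the gain in soft actor-critic with such a policy and an exact critic.

**Definition.** An *attracting cycle* is a nonconstant periodic orbit whose Poincaré return map has a derivative with all eigenvalues inside the unit circle. Its *basin* is the open set of initial points whose trajectories approach it.

## 3 Analyzing the Landscape of the Off-Policy Update

We begin with consequences of the cost-difference identity of Fazel et al. (2018).

**Lemma 1.** For $K\in\mathcal S$, let $\Delta=K-K_*$ and $X=P_K-P_{K_*}$. Then

$$X=\Delta^TG_*\Delta+A_K^TXA_K,\qquad E_K=G_*\Delta-B^TXA_K, \tag{4}$$

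and

$$\lambda_{\min}(R)\|\Delta\|_F^2\le J(K)-J_*\le\frac{\|S_{K_*}\|}{\lambda_{\min}(R)}\|E_K\|_F^2. \tag{5}$$

The identities (4) hold without positivity of $Q$ and $R$ if $K_*$ is replaced by any stabilizing zero of $E$.

*Proof.* For $K,K'\in\mathcal S$ and $N=K'-K$, subtracting the two Lyapunov equations gives

$$P_{K'}-P_K=N^TE_K+E_K^TN+N^TG_KN+A_{K'}^T(P_{K'}-P_K)A_{K'}.$$

Applying this to the pair $(K_*,K)$, with $E_{K_*}=0$, gives the first identity in (4) and the lower bound in (5). The second identity follows from the definition of $E_K$. For the upper bound, take $K'=K_*$ and use

$$N^TE_K+E_K^TN+N^TG_KN\succeq-E_K^TG_K^{-1}E_K. \qquad\blacksquare$$

**Proposition 2.** The only zero of $\omega$ in $\mathcal S$ is $K_*$, and it is locally exponentially stable under (1).

*Proof.* If $\omega(K)=0$, then $E_K=0$, so $K=K_*$ by (5). By (4), $X=O(\|\Delta\|^2)$. The derivative of $\omega$ at $K_*$ is therefore $\Delta\mapsto2G_*\Delta\Sigma$, which is self-adjoint and positive definite. $\blacksquare$

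We next give an explicit region of convergence. Define the normalized cost

$$c(K)=\frac{J(K)-\operatorname{tr}Q}{\lambda_{\min}(Q)}.$$

**Theorem 3.** Suppose that $K_0\in\mathcal S$ and

$$(\sqrt\kappa-1)^2\,c(K_0)<4\sqrt\kappa. \tag{6}$$

Then the solution of (1) from $K_0$ remains in $\mathcal S$ and converges exponentially to $K_*$. The same holds for (2) when $\eta$ is sufficiently small.

*Proof.* We have $S_K\succeq I$ and

$$J(K)\ge\operatorname{tr}(QS_K)\ge\operatorname{tr}Q+\lambda_{\min}(Q)\operatorname{tr}(S_K-I).$$

Hence the condition number of $S_K$ is at most $1+c(K)$. Choose $c_1>c(K_0)$ that still satisfies (6). With $\varphi(s)=2\arctan\sqrt s-\pi/2$, this condition is equivalent to

$$\vartheta:=\varphi(\kappa)+\varphi(1+c_1)<\pi/2.$$

Suppose $c(K)\le c_1$. By the Kantorovich inequality (Fact B2), the angle between $S_Kv$ and $\Sigma v$ is at most $\vartheta$ for every $v\ne0$. Applying this to the rows of $E_K$ gives

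$$\langle\nabla J(K),\omega(K)\rangle\ge4\cos\vartheta\,\lambda_{\min}(\Sigma)\|E_K\|_F^2 .$$

So the compact set $\{c\le c(K_0)\}$ is forward invariant, and (5) gives exponential convergence. On this set, a step of (2) changes $J$ by $-\eta\langle\nabla J,\omega\rangle+O(\eta^2\|E_K\|_F^2)$, uniformly for small $\eta$. The same conclusion follows. $\blacksquare$

When $\kappa=1$, condition (6) always holds. The update is then a multiple of the natural policy gradient, whose convergence is due to Fazel et al. (2018). The angle condition is the classical criterion for positivity of a symmetrized product of positive definite matrices (Strang, 1962).

## 4 Sufficient Conditions for the Update to Miss the Optimum

The field $\omega$ can be singular on the boundary of $\mathcal S$. To remove the singularity, let

$$\delta(K)=\det(I-A_K\otimes A_K).$$

This function is positive on $\mathcal S$. By Cramer's rule, $\delta\omega$ extends to a polynomial in $(K,A,B,Q,R,\Sigma)$. Inside $\mathcal S$, the fields $-\omega$ and $-\delta\omega$ have the same oriented orbits.

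We say that $K_0\in\mathcal S$ *escapes* if the solution of $dK/d\tau=-\delta\omega$ from $K_0$ reaches a gain with $\rho(A_K)>1$. Since $dt=\delta\,d\tau$, the solution of (1) then reaches the boundary of $\mathcal S$ in finite time. Under Assumption 1, its cost tends to infinity (Fact B1).

**Proposition 4.** Let $\mathcal K\subset\mathcal S$ be compact. Each of the following properties is preserved under sufficiently small changes of $(A,B,Q,R,\Sigma)$, whether or not $Q$ and $R$ are positive definite:

1. every gain in $\mathcal K$ escapes;
2. $\mathcal K$ lies in the basin of an attracting cycle in $\mathcal S$.

*Proof.* The first claim follows from continuous dependence of solutions of the polynomial system on its parameters, together with compactness. The second is Fact B3. $\blacksquare$

The next result identifies a family of problems on which the polynomial system is quadratic.

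**Proposition 5.** Let $Q\succ0$ and $R=r>0$, and let $b,h\in\mathbb R^n$ satisfy $b^Th=0$. Put

$$\theta=\frac r{r+b^TQb},\qquad g=h/\theta,\qquad A=bg^T,\qquad B=b.$$

Then $K_*=(1-\theta)g^T$, $A_*=bh^T$, $G_*=r+b^TQb$, and

$$J_*=\operatorname{tr}Q+(b^TQb)\|h\|^2/\theta. \tag{7}$$

In the coordinate $y=(K-K_*)^T$, we have $\rho(A_K)=|b^Ty|$. Under the time change $dt=(1-(b^Ty)^2)\,d\tau/(2G_*)$, the flow (1) becomes

$$\frac{dy}{d\tau}=-\Sigma\big(y-(b^Ty)^2h\big). \tag{8}$$

*Proof.* Let $\lambda=Kb$. The matrix $A_K=b(g^T-K)$ has rank at most one and satisfies $A_Kb=-\lambda b$. Thus $\rho(A_K)=|\lambda|$ and $\delta(K)=1-\lambda^2$.

For $|\lambda|<1$, the number $p=b^TP_Kb$ satisfies $p=b^TQb+r\lambda^2+p\lambda^2$. Consequently

$$r+p=\frac{r+b^TQb}{1-\lambda^2},\qquad\frac p{r+p}=1-\theta+\theta\lambda^2,$$

and

$$E_K=(r+p)K-pg^T=\frac{r+b^TQb}{1-\lambda^2}\Big(K-(1-\theta)g^T-\lambda^2h^T\Big).$$

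This vanishes at $(1-\theta)g^T$, which is therefore $K_*$. Since $K_*b=0$, we have $\lambda=b^Ty$, and (8) follows. Finally,

$$P_{K_*}=Q+\big(r(1-\theta)^2+\theta^2b^TQb\big)gg^T=Q+\theta(b^TQb)gg^T,$$

which gives (7). $\blacksquare$

Any failure of (8) can be amplified into a strong failure on the LQR.

**Theorem 6.** Let $n\ge2$ and $b^Th=0$, and let $\mathcal K\subset\mathbb R^{1\times n}$ be bounded.

**(a)** Suppose that a solution of (8) passes from $|b^Ty|<1$ to $|b^Ty|>1$. Then there is a controllable single-input problem satisfying Assumption 1 in which every gain in $\mathcal K$ is stabilizing and escapes.

**(b)** Suppose that (8) has an attracting cycle. Then there is a controllable single-input problem satisfying Assumption 1 in which every gain in $\mathcal K$ is stabilizing and lies in the basin of an attracting cycle.

**(c)** Suppose that (8) has an attracting cycle, and let $Q\succ0$, $r>0$ and $M>1$ be given. Then there are $(A,B)$ for which (1) has an attracting cycle $\Gamma$ with

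$$\rho(A_K)\le1/M\quad\text{and}\quad J(K)\ge MJ_*\qquad\text{for all }K\in\Gamma.$$

The time average of $K$ over one period satisfies the same inequalities.

*Proof.* We (i) rescale the cycle, (ii) move a failing initial condition to the zero gain, and (iii) dilate its neighborhood.

**(i) Rescaling the cycle.** For $s,s'>0$, equation (8) is invariant under each of

$$(b,h,y)\mapsto(b,\ h/s,\ sy),\qquad(b,h,y)\mapsto(s'b,\ h/s',\ y/s').$$

The first map multiplies $b^Ty$ by $s$. For small $s$, it places the cycle in $\{|b^Ty|\le1/M\}$, where Proposition 5 makes it an attracting cycle of (1).

Let $\langle\cdot\rangle$ denote the $\tau$-average over the original cycle. Averaging (8) gives $\langle y\rangle=\langle(b^Ty)^2\rangle h$. This is nonzero, since otherwise the cycle would solve $dy/d\tau=-\Sigma y$. The $t$-average over the rescaled cycle is

$$s\,\frac{\langle(1-s^2(b^Ty)^2)\,y\rangle}{\langle1-s^2(b^Ty)^2\rangle},$$

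which is nonzero for small $s$. Fix such an $s$.

Now apply the second map and let $s'\to0$. It preserves $b^Ty$, and $J_*$ stays bounded by (7). The distances from $K_*$ to the cycle and to its average grow as $1/s'$. The lower bound in (5) proves (c).

**(ii) Moving to the zero gain.** In cases (a) and (b) we now have a closed ball of stabilizing initial conditions, centered at some $y_0$, on which the required failure occurs. Choose $b'$ close to $b$ but not parallel to it. Choose $v$ with $v^Tb'=0$ and $v^Tb=1$. Consider

$$K_\circ=-y_0^T,\qquad A=b'h^T+bK_\circ,\qquad B=b,\qquad Q=vv^T,\qquad R=0.$$

The matrix $A_{K_\circ}=b'h^T$ is stable, and

$$P_{K_\circ}=vv^T,\qquad E_{K_\circ}=0,\qquad G_{K_\circ}=1.$$

By (4), $\delta E_K$ is a polynomial in $(K-K_\circ,A_{K_\circ},B,G_{K_\circ})$ that is linear in the last argument. As $b'\to b$, it therefore tends to a positive multiple of the corresponding polynomial in Proposition 5. The argument for Proposition 4 shows that, for $b'$ close enough to $b$, the failure occurs on a closed ball around $K=0$.

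By Proposition 4, we may then perturb the problem so that $Q\succ0$, $R>0$ and $(A,B)$ is controllable.

**(iii) Dilating the ball.** Replace $(B,R)$ by $(sB,s^2R)$. The gain $K/s$ in the new problem has the same closed loop and value matrix as $K$ in the old one, and its matrix $E$ equals $sE_K$. All orbits are thus dilated by $1/s$. For small $s$, the dilated ball contains $\mathcal K$. $\blacksquare$

Attracting cycles also trap the two discrete algorithms. The proof is in Appendix A.

**Proposition 7.** Let $\Gamma$ be an attracting cycle of (1), let $K_0$ belong to a compact subset $\mathcal K$ of its basin, and let $\epsilon>0$.

1. For all sufficiently small $\eta$, the iteration (2) remains in $\mathcal S$, has no limit, and satisfies $\limsup_k\operatorname{dist}(K_k,\Gamma)\le\epsilon$.
2. Suppose that the steps $\eta_k>0$ satisfy $\sum_k\eta_k=\infty$ and that $\sum_k\eta_k^2$ is sufficiently small. With probability at least $1-\epsilon$, the iteration (3) remains in $\mathcal S$, has no limit, and satisfies $\operatorname{dist}(K_k,\Gamma)\to0$.

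## 5 Constructing Counterexamples

It remains to choose $b$ and $h$ for a given $\Sigma$.

### 5.1 Loss of stability

**Theorem 8.** Suppose that $\kappa>1$. There is a single-input problem with $A=0$ and $Q=I$, and an escaping gain $K_0$, such that

$$c(K_0)\le\frac{4e^2\kappa^2}{(\kappa-1)^2}.$$

For all sufficiently small $\eta$, the iteration (2) from $K_0$ also leaves $\mathcal S$.

*Proof.* Let $v_1,v_2$ be unit eigenvectors for the smallest and largest eigenvalues $\sigma_1,\sigma_2$ of $\Sigma$. In Proposition 5, take

$$h=0,\qquad b=\beta(v_1-v_2),\qquad K_0=(v_1+v_2)^T.$$

Then $K_*=0$, and (8) gives

$$b^Ty(\tau)=\beta\big(e^{-\sigma_1\tau}-e^{-\sigma_2\tau}\big).$$

This function starts at zero. Its maximum is

$$\beta(1-1/\kappa)\,\kappa^{-1/(\kappa-1)}>\beta(1-1/\kappa)/e.$$

Hence $K_0$ escapes for some positive $\beta<e\kappa/(\kappa-1)$. Moreover, $P_{K_0}=I+(r+2\beta^2)K_0^TK_0$, so $c(K_0)=2r+4\beta^2$. Taking $r$ small gives the bound.

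The solution first crosses $b^Ty=1$ with positive derivative. Near the crossing point, each step of (2) increases $b^Ty$ by at least a constant times the length of the step, and by at least a constant times $\eta$. For small $\eta$, the iterates follow the flow until they are arbitrarily close to that point. The first estimate then keeps them in its neighborhood as long as $b^Ty<1$. The second forces $b^Ty\ge1$ after finitely many steps. $\blacksquare$

As $\kappa\downarrow1$, the thresholds in Theorems 3 and 8 are asymptotic to $16/(\kappa-1)^2$ and $4e^2/(\kappa-1)^2$. Their ratio tends to $e^2/4<2$.

### 5.2 Attracting limit cycles

We will make (8) a small perturbation of the oscillator

$$U'=V,\qquad V'=U^2+W, \tag{9}$$

where $W<0$ is a parameter. Its energy is $H=V^2/2-U^3/3-WU$. Each level with $|H|<\frac23|W|^{3/2}$ contains one closed orbit. Let $T(H,W)$ be its period, let $\langle\cdot\rangle$ denote its time average, and put $m(H,W)=\langle U\rangle$.

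Averaging over these orbits is the classical technique used for the Bogdanov–Takens bifurcation (Guckenheimer and Holmes, 1983, §7.3). In our setting $b^Ty$ must have mean zero on any cycle of (8), because $b^Th=0$. We therefore need an orbit with $m=0$. The next lemma is proved in Appendix A.

**Lemma 9.** On the closed orbits of (9),

$$\langle U^2\rangle=-W,\qquad\langle V^2\rangle=\frac{6H+4Wm}5,\qquad\langle UV^2\rangle=\frac{6Hm-4W^2}7 .$$

There is $H_0>0$ with $5/12<H_0^2<4/9$ and $m(H_0,-1)=0$. At this point the partial derivatives of $m$ are

$$m_H=\frac1{4-9H_0^2}>0,\qquad m_W=\tfrac32H_0\,m_H.$$

**Theorem 10.** If $\Sigma$ has at least four distinct eigenvalues, then there are $b,h$ with $b^Th=0$ for which (8) has an attracting cycle.

*Proof.* We (i) realize a four-dimensional system as an instance of (8), (ii) scale it to a perturbation of (9), (iii) find a stable zero of the averaged equations, and (iv) pass to the return map.

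**(i) Realization.** Choose orthonormal eigenvectors for four distinct eigenvalues $\sigma_1,\dots,\sigma_4$. We will take $b$ and $h$ in their span. The other coordinates of $y$ then decay exponentially and do not affect these four. So we may assume that $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_4)$. Write

$$\prod_{i=1}^4(s+\sigma_i)=s^4+p_1s^3+p_2s^2+p_3s+p_4.$$

For $\mu,\nu\ge0$, define

$$a=p_1+\mu,\quad\gamma=p_2+a\mu,\quad\chi=a\gamma-p_3,\quad\alpha=p_4/a,\quad\beta=\chi+\alpha,$$

and consider

$$\begin{aligned}
\dot\xi_1&=\xi_2+\mu\xi_1+\nu\xi_1^2, &\qquad \dot\xi_3&=\chi\xi_1-a\xi_4,\\
\dot\xi_2&=\xi_3-\gamma\xi_1+\xi_1^2, & \dot\xi_4&=\beta\xi_1-a\xi_4.
\end{aligned} \tag{10}$$

Here dots denote derivatives in $\tau$. The system has the form $\dot\xi=F\xi+\xi_1^2w$, with $w=(\nu,1,0,0)^T$. The characteristic polynomial of $F$ is

$$s(s+a)(s^2-\mu s+\gamma)-\chi s+a\alpha=\prod_{i=1}^4(s+\sigma_i).$$

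Its roots are real and distinct, so $F=-C\Sigma C^{-1}$ for a real invertible matrix $C$. The substitutions

$$y=C^{-1}\xi,\qquad b=C^Te_1,\qquad h=\Sigma^{-1}C^{-1}w$$

turn (10) into (8).

The number $b^Th=-e_1^TF^{-1}w$ is the first coordinate of the solution of $F\xi+w=0$. Subtracting the third row of this equation from the fourth gives $\alpha\xi_1=0$. Thus $b^Th=0$.

**(ii) Scaling.** Use a subscript $0$ for the values of $a,\chi,\alpha,\beta$ at $\mu=0$. They are all positive. In particular, $\chi_0=p_1p_2-p_3>0$, because every monomial of $p_3$ occurs three times in $p_1p_2$. For small $\varepsilon>0$, set

$$\mu=\varepsilon^2\mu_0,\qquad\nu=\varepsilon^4\nu_0,\qquad\text{where}\quad\mu_0=\frac{5\chi_0}{2H_0},\quad\nu_0=\frac{7\chi_0}4.$$

Introduce the time $\tau/\varepsilon$ and the variables

$$U=\varepsilon^2(\xi_1-\gamma/2),\quad V=\varepsilon^3\xi_2,\quad W=\varepsilon^4(\xi_3-\gamma^2/4),\quad Z=\varepsilon^2\xi_4.$$

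System (10) becomes

$$\begin{aligned}
U'&=V+\varepsilon^3\big(\mu_0U+\nu_0U^2+O(\varepsilon^2)\big), &\quad W'&=\varepsilon^3\big(\chi_0U-a_0Z+O(\varepsilon^2)\big),\\
V'&=U^2+W, & Z'&=\varepsilon\big(\beta_0U-a_0Z+O(\varepsilon^2)\big).
\end{aligned}$$

The remainders are smooth in all variables, including at $\varepsilon=0$. The energy satisfies

$$H'=-\varepsilon^3\Big((U^2+W)(\mu_0U+\nu_0U^2)+U(\chi_0U-a_0Z)+O(\varepsilon^2)\Big).$$

**(iii) The averaged equations.** Along (9), integration by parts gives

$$-\big\langle(U^2+W)(\mu_0U+\nu_0U^2)\big\rangle=\mu_0\langle V^2\rangle+2\nu_0\langle UV^2\rangle.$$

By Lemma 9, the averages of $H'/\varepsilon^3$, $W'/\varepsilon^3$ and $Z'/\varepsilon$ at $\varepsilon=0$ are

$$\begin{aligned}
\Phi_1&=\chi_0\Big(\frac{3H+2Wm}{H_0}+3Hm-2W^2+W\Big)+a_0Zm,\\
\Phi_2&=\chi_0m-a_0Z,\\
\Phi_3&=\beta_0m-a_0Z.
\end{aligned}$$

All three vanish at $(H,W,Z)=(H_0,-1,0)$.

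Let $N$ be the Schur complement of the entry $\partial_Z\Phi_3=-a_0$ in $D\Phi$ at this point. Equivalently, $N$ is the Jacobian of $(\Phi_1,\Phi_2)$ after substituting $a_0Z=\beta_0m$. With $\zeta=3H_0-2/H_0$,

$$N=\begin{pmatrix}\chi_0(3/H_0+\zeta m_H)&\chi_0(5+\zeta m_W)\\-\alpha_0m_H&-\alpha_0m_W\end{pmatrix}.$$

Lemma 9 gives

$$N_{11}=\frac{\chi_0m_H}{H_0}(10-24H_0^2)<0,\qquad N_{22}<0,\qquad\det N=\tfrac12\alpha_0\chi_0m_H>0.$$

Both eigenvalues $\lambda_1,\lambda_2$ of $N$ therefore have negative real part, and $D\Phi$ is invertible.

**(iv) The return map.** Take the section $V=0$ near the left turning point of the orbit $(H,W)=(H_0,-1)$. It is transverse because $U^2+W>0$ there, and $(H,W,Z)$ are coordinates on it. Integrating over one revolution shows that the return map is

$$z\mapsto z+\operatorname{diag}(\varepsilon^3,\varepsilon^3,\varepsilon)\,\Psi(z,\varepsilon),$$

where $\Psi$ is smooth and $\Psi(\cdot,0)=T\Phi$. By the implicit function theorem, $\Psi(\cdot,\varepsilon)$ has a zero $z_\varepsilon$ that tends to $(H_0,-1,0)$. This zero gives a nonconstant periodic orbit.

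Write $T_0=T(H_0,-1)$ and $L_\varepsilon=\operatorname{diag}(\varepsilon^2,\varepsilon^2,1)D_z\Psi(z_\varepsilon,\varepsilon)$. One eigenvalue of $L_\varepsilon$ tends to $-T_0a_0$. To find the other two, note that

$$\varepsilon^{-4}\det(\varepsilon^2sI-L_\varepsilon)\longrightarrow T_0a_0\det(sI-T_0N)$$

locally uniformly in $s$. The derivative $I+\varepsilon L_\varepsilon$ of the return map thus has eigenvalues

$$1-\varepsilon\big(T_0a_0+o(1)\big),\qquad1+\varepsilon^3\big(T_0\lambda_j+o(1)\big),\quad j=1,2.$$

For small $\varepsilon$, all three lie inside the unit circle. $\blacksquare$

Combining Theorems 3, 6, 8 and 10 answers the question posed in the introduction.

**Corollary 11.** Fix $\Sigma\succ0$.

1. The flow (1) converges to $K_*$ for every problem satisfying Assumption 1 and every $K_0\in\mathcal S$ if and only if $\Sigma$ is a multiple of the identity.
2. Let the initial gain be drawn from any distribution with bounded support in $\mathbb R^{1\times n}$. If $\Sigma$ is not a multiple of the identity, there is a controllable problem on which this gain is almost surely stabilizing and escapes.
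3. If $\Sigma$ has at least four distinct eigenvalues, there is also a controllable problem on which the flow from this random gain almost surely remains stabilizing and approaches a limit cycle.
4. For such $\Sigma$ and any $Q\succ0$ and $r>0$, there are problems with attracting cycles whose policies and time average are suboptimal by any prescribed factor.

**Remark 12 (Behavior policies).** In the family of Proposition 5, the policy $u=-g^Tx$ sends every state to zero in one step. If episodes start from $\mathcal D$, its total state second moment is exactly $\Sigma$. The replay covariance is thus produced by a stabilizing behavior policy on the same system. In Theorem 8, that behavior policy is the optimal one.

**Remark 13 (Preconditioning).** For a fixed $\Pi\succ0$, the change of state $\tilde x=\Pi^{1/2}x$ turns $\dot K=-\omega(K)\Pi$ into (1) with covariance $\Pi^{1/2}\Sigma\Pi^{1/2}$. Hence the multiples of $\Sigma^{-1}$ are the only such preconditioners with a global guarantee. Standardizing each coordinate does not suffice when the coordinates are correlated. Nor does a damped inverse $(\Sigma+sI)^{-1}$, with $s>0$, when $\kappa>1$.

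## 6 Discussion

On the LQR with an exact critic, the off-policy actor suffers from no aliasing, no evaluation error and no spurious critical point. It can nevertheless destabilize the system or cycle indefinitely. Each eigendirection of the replay covariance moves toward its greedy action at its own rate, and these unequal rates are enough to destroy policy improvement. Smaller steps do not remove the cycles, and averaging the iterates does not recover the optimum. Exact whitening of the replay states restores global convergence.

The comparison with linear quadratic games is close but not complete. In both settings every critical point is a solution, and the dynamics can still approach a cycle with the wrong average. In the games of Mazumdar et al. (2019), even local convergence can fail. Here the failure is global only. When $\kappa$ is near one, it requires a large normalized initial cost, as Theorem 3 shows.

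Two questions remain. We do not know whether attracting cycles exist for every covariance with two or three distinct eigenvalues. Our cycles also use a fixed replay distribution, as in offline learning or learning from a fixed behavior policy. We make no claim about cycles when the learner continually refills the buffer.

## Appendix A. Proofs of Auxiliary Results

**Proof of Proposition 7.** Let $L$ be the Lyapunov function of Fact B4, and put $\psi=\langle\nabla L,\omega\rangle$. Let $\ell=\max_{\mathcal K}L$ and $\mathcal N=\{L\le\ell+1\}$. The set $\mathcal N$ is a compact subset of the basin, so it contains no zero of $\omega$. Compose $L$ with a smooth cutoff and extend it by a constant. We may then assume that $L$ is defined everywhere, has bounded Hessian, is unchanged on $\mathcal N$, and exceeds $\ell+1$ outside $\mathcal N$.

For (2), Taylor's theorem gives

$$L(K_{k+1})\le L(K_k)-\eta\psi(K_k)+C\eta^2$$

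whenever $K_k\in\mathcal N$. Choose $s\in(0,1/2)$ so that $\{L\le2s\}$ lies within distance $\epsilon$ of $\Gamma$. For small $\eta$, each step from $\mathcal N\cap\{L\ge s\}$ lowers $L$ by a fixed positive amount. Each step from $\{L<s\}$ ends in $\{L\le2s\}$. The iterates therefore enter this last set and remain in it. A limit would be a zero of $\omega$ in $\mathcal N$, which is impossible.

For (3), stop the process when it first leaves $\mathcal N$. Before that time,

$$L(K_{k+1})\le L(K_k)-\eta_k\psi(K_k)+\eta_kY_k+C\eta_k^2\|x_k\|^4,$$

where the $Y_k$ are martingale differences with bounded conditional variance. The series of the last two terms converge almost surely. If $\sum_k\eta_k^2$ is small enough, Doob's and Markov's inequalities keep all partial sums of both series below $1/2$ with probability at least $1-\epsilon$.

On that event the process never leaves $\mathcal N$, the sequence $L(K_k)$ converges, and $\sum_k\eta_k\psi(K_k)<\infty$. Since $\sum_k\eta_k=\infty$, the limit of $L(K_k)$ is zero.

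Finally, the martingale series $\sum_k\eta_kE_{K_k}(x_kx_k^T-\Sigma)$ converges almost surely on this event. If $K_k$ had a limit, then $\sum_k\eta_k\omega(K_k)$ would converge as well. This would force $\omega$ to vanish at the limit, which is impossible. $\blacksquare$

**Proof of Lemma 9.** The derivatives of $V$, $UV$ and $U^2V$ have mean zero. Hence

$$\langle U^2\rangle=-W,\qquad\langle V^2\rangle+\langle U^3\rangle+Wm=0,\qquad2\langle UV^2\rangle+\langle U^4\rangle-W^2=0.$$

Average the energy relation $V^2=2H+\frac23U^3+2WU$ and its product with $U$. Eliminating $\langle U^3\rangle$ and $\langle U^4\rangle$ gives the stated moments.

To locate a zero of $m$, first take $W=-241$ and $H=7378/3$. Then

$$V^2=\tfrac23(U+31)(U-14)(U-17).$$

The substitution $U=-31+45\sin^2\phi$ gives

$$17-m=48\,\frac{I_+}{I_-},\qquad I_\pm=\int_0^{\pi/2}\Big(1-\tfrac{15}{16}\sin^2\phi\Big)^{\pm1/2}d\phi.$$

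We have $I_+\ge\int_0^{\pi/2}\cos\phi\,d\phi=1$. Gauss's formula for the arithmetic-geometric mean gives $I_-=\pi/(2\operatorname{AGM}(1,1/4))$, and

$$\operatorname{AGM}(1,1/4)=\operatorname{AGM}(5/8,1/2)\ge\sqrt5/4.$$

Thus $17-m\ge24\sqrt5/\pi>17$, so $m<0$ on this orbit.

Rescaling (9) shows that

$$m(H,W)=|W|^{1/2}\,m\big(H|W|^{-3/2},-1\big). \tag{11}$$

It follows that $m(H_1,-1)<0$, where $H_1>0$ and

$$H_1^2=\frac{7378^2}{9\cdot241^3}=\frac{54434884}{125977689}>\frac5{12}.$$

As $H\uparrow2/3$ with $W=-1$, the orbit approaches a homoclinic loop of the saddle $(U,V)=(1,0)$. The fraction of time spent near the saddle tends to one, so $m\to1$. Hence $m(H_0,-1)=0$ for some $H_0\in(H_1,2/3)$.

For the derivatives, use

$$\partial_H\big(T\langle V^2\rangle\big)=\partial_H\oint V\,dU=T,\qquad\partial_H\big(T\langle UV^2\rangle\big)=\partial_H\oint UV\,dU=Tm.$$

Substituting the moment formulas and evaluating at $(H_0,-1)$ gives

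$$6H_0T_H=(4m_H-1)T,\qquad4T_H=6H_0m_HT.$$

Eliminating $T_H$ yields $(4-9H_0^2)m_H=1$. Differentiating (11) at the same point yields $m_W=\frac32H_0m_H$. $\blacksquare$

## Appendix B. Standard Results Used in the Proofs

**Fact B1** (Fazel et al., 2018; Bu et al., 2019). Under Assumption 1, $J$ is smooth on $\mathcal S$ and $\nabla J=2E_KS_K$. Its sublevel sets are compact subsets of $\mathcal S$. It has a unique minimizer $K_*$, and $E_{K_*}=0$.

**Fact B2** (Kantorovich inequality; Horn and Johnson, 2013, §7.4). If $M\succ0$ has condition number at most $s$, then the angle between $v\ne0$ and $Mv$ is at most

$$\arccos\frac{2\sqrt s}{1+s}=2\arctan\sqrt s-\frac\pi2.$$

**Fact B3** (persistence of periodic attractors; see Hirsch and Smale, 1974). Let $\mathcal K$ be a compact subset of the basin of an attracting cycle of a smooth vector field. Every field that is sufficiently $C^1$-close to it, on a compact neighborhood of the closure of the forward orbit of $\mathcal K$, has a nearby attracting cycle whose basin contains $\mathcal K$.

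**Fact B4** (converse Lyapunov theorem; Wilson, 1969). Let $\Gamma$ be a compact asymptotically stable invariant set of a smooth vector field. On its basin there is a smooth function $L\ge0$ with compact sublevel sets that vanishes exactly on $\Gamma$ and has strictly negative derivative along the field outside $\Gamma$.
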